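\documentclass{amsart}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}

\title[Convergence rates for kernel random forests]{A second moment proof of the convergence rates for centered and uniform kernel random forests}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary: 62G05; Secondary: 62G08, 62G20}
\keywords{Nonparametric regression, kernel random forests, rates of convergence}

\begin{document}

\begin{abstract}
A kernel random forest (KeRF) averages the observed responses, weighting each one by the probability that it shares a leaf with the point of interest. Iakovidis and Arcozzi obtained rates of convergence for the centered and the uniform KeRF by means of exponential concentration inequalities. We give a short, self-contained proof of both rates which uses only means and variances. The argument also removes the logarithmic factor, and it allows any noise of finite variance.
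\end{abstract}

\maketitle

\section{Introduction}

The random forests of Breiman \cite{BR} predict by averaging many randomized trees. Since data-dependent trees are hard to analyze, much of the theory concerns models whose splits ignore the data, such as the centered and the uniform forest \cite{BDL,Bia}. For the centered forest, with $n$ observations of a Lipschitz function of $d$ variables, Biau \cite{Bia} bounded the mean squared error by $\mathcal{O}\bigl(n^{-1/(1+\frac43 d\log 2)}\bigr)$. The sharp rate was later found by Klusowski \cite{Kl}.

In 2016 Scornet \cite{S} introduced the kernel versions of these algorithms, and proved the rate $n^{-1/(3+d\log 2)}(\log n)^2$ for the centered KeRF and $n^{-1/(3+\frac32 d\log 2)}(\log n)^2$ for the uniform KeRF. In 2023 Iakovidis and Arcozzi \cite[Theorems 1 and 2]{IA} improved them, respectively, to
\begin{equation}\label{eqIA}
n^{-\frac{1}{1+d\log 2}}\log n
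\qquad\text{and}\qquad
n^{-\frac{1}{1+\frac32 d\log 2}}\log n .
\end{equation}
Both papers assume Gaussian noise. The estimator is a ratio, and both proofs split the probability space according to whether its numerator and denominator are within a threshold of their means. In \cite{IA} the exceptional event is controlled by two exponential inequalities, the bounds for the bias and for the error on that event are taken from \cite{S}, and the threshold is then optimized along with the depth of the trees.

The purpose of this article is to prove \eqref{eqIA} with no exceptional event at all. We write $\tilde m^{Cen}_{\infty,n}$ and $\tilde m^{Un}_{\infty,n}$ for the two estimators and $k$ for the depth of the trees; the definitions are in Section \ref{SecNotation}.

\begin{theorem}\label{ThmCen}
Let $Y=m(X)+\epsilon$, where $X$ is uniform on $[0,1]^d$, $m$ is Lipschitz, and $\epsilon$ is independent of $X$, with mean zero and finite variance. Put $\beta=-2\log_2\bigl(1-\frac1{2d}\bigr)$, and let the depth $k=k(n)$ satisfy
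\begin{equation}\label{eqDepth}
k=\frac{\log_2 n}{1+\beta}+\mathcal{O}(1).
\end{equation}
Then there is a constant $C$ such that, for all $n>1$ and all $x\in[0,1]^d$,
\[
\E\bigl(\tilde m^{Cen}_{\infty,n}(x)-m(x)\bigr)^2\le C\,n^{-\frac{\beta}{1+\beta}}\le C\,n^{-\frac{1}{1+d\log 2}} .
\]
\end{theorem}

\begin{theorem}\label{ThmUn}
In the same model, put $\beta=-2\log_2\bigl(1-\frac1{3d}\bigr)$, and let $k$ satisfy \eqref{eqDepth}. Then there is a constant $C$ such that, for all $n>1$ and all $x\in[0,1]^d$,
\[
\E\bigl(\tilde m^{Un}_{\infty,n}(x)-m(x)\bigr)^2\le C\,n^{-\frac{\beta}{1+\beta}}\le C\,n^{-\frac{1}{1+\frac32 d\log 2}} .
\]
\end{theorem}

In \cite{IA} the sequence of depths $k\to\infty$ is specified in the course of the proofs. We check below that it satisfies \eqref{eqDepth}, so Theorems \ref{ThmCen} and \ref{ThmUn} give \eqref{eqIA} for the very same estimators.

The proof consists of two lemmas. In the first, the error $\Delta$ satisfies $D\Delta=T$, where $T$ and $D$ are sample means and $\E D=1$. We rewrite this as $\Delta=T+(1-D)\Delta$. The factor $1-D$ is already as small as the stochastic error we are aiming for, so the trivial bound suffices for the $\Delta$ on the right. The second lemma estimates the bias of both kernels at once, through the mean of a product of $k$ independent factors.

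Neither device is new. Linearizing a ratio is classical in kernel regression; see Doukhan and Lang \cite{DL}, who develop an idea of Collomb and work with higher moments. The closest precedent for Lemma \ref{LemRatio} is the standard mean square bound for self-normalized importance sampling of a bounded function \cite[Theorem 2.1]{APSS}. We follow that argument, with a conditional second moment in place of boundedness. A bound of the same kind for weights in $\{0,1\}$ is obtained by decoupling in \cite{GKBD}. The orders of the bias in Lemma \ref{LemKernel} are due to Scornet \cite{S}, and writing the sides of a cell as products is customary for these forests \cite{BDL,Bia,Kl}. The exponent $\beta/(1+\beta)$ appears in \cite{Kl} for the centered forest, and it is implicit in the computations of \cite{IA}. Our contribution is to observe that these elementary tools are enough. We also mention the recent risk bound of Clemens-Sewall and O'Reilly \cite{CO} for a KeRF with $M$ trees and noise of finite variance. It involves a factor $M$ and the largest of the $M$ cell diameters, and it does not yield \eqref{eqIA}.

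Section \ref{SecProofs} contains the whole proof. In Section \ref{SecKernel}, which is not needed for the theorems, we record what the same argument gives when it is combined with an estimate from \cite{Kl}.

\section{Notation.}\label{SecNotation}

The data $(X_1,Y_1),\dots,(X_n,Y_n)$ are independent copies of the pair $(X,Y)$ in Theorem \ref{ThmCen}. We use the norm $\|z\|=\sum_{j=1}^d|z_j|$ on $\mathbb{R}^d$, and $L$ is the Lipschitz constant of $m$ for this norm. The volume of a set $A$ is $|A|$, and $\|Z\|_2=(\E Z^2)^{1/2}$ for a random variable $Z$. We put
\[
R=\bigl(4\|m\|_\infty^2+\E\epsilon^2\bigr)^{1/2}.
\]

\subsection{The KeRF algorithm.}
A tree of depth $k$ is grown from $[0,1]^d$ in $k$ rounds. In each round, every cell is cut in two along a coordinate chosen uniformly at random. The cut falls at the midpoint of that side in a \emph{centered} tree, and at a uniform point of it in a \emph{uniform} tree. All choices are independent of each other and of the data. As in \cite{S}, the sides of the cells have the form $(a,b]$ or $[0,b]$. The infinite KeRF with kernel $K$ is
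\[
\tilde m_{\infty,n}(x)=\frac{\sum_{i=1}^nK(x,X_i)Y_i}{\sum_{i=1}^nK(x,X_i)},
\qquad\text{with }\frac00=0 .
\]

\subsection{The centered and the uniform kernel.}
For $\tilde m^{Cen}_{\infty,n}$, the kernel $K(x,z)$ is the probability that $z$ lies in the cell of $x$ in a centered tree. For $\tilde m^{Un}_{\infty,n}$, the papers \cite{S,IA} use a translation invariant kernel: $K(x,z)$ is the probability that $(|z_1-x_1|,\dots,|z_d-x_d|)$ lies in the cell of the origin in a uniform tree.

In either case only one cell matters. In round $s$ its side in a direction $J_s$ is multiplied by a factor $U_s$. These $2k$ variables are independent, $J_s$ is uniform on $\{1,\dots,d\}$, and
\[
U_s=\tfrac12\quad\text{(centered case)},\qquad U_s\text{ is uniform on }[0,1]\quad\text{(uniform case)}.
\]
The final side lengths are $\ell_j=\prod_{s:\,J_s=j}U_s$. Hence, for fixed $x$,
\begin{equation}\label{eqBox}
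K(x,z)=\mathbb{P}(z\in A),\qquad A=I_1\times\dots\times I_d,
\end{equation}
where $I_j$ is the dyadic interval of length $\ell_j$ containing $x_j$ in the centered case, and $I_j=[x_j-\ell_j,x_j+\ell_j]\cap[0,1]$ in the uniform case.

We shall not need the explicit formulas for the kernels given in \cite{S,IA}. They are recovered from \eqref{eqBox} by conditioning on the multinomial counts $N_j=\#\{s:J_s=j\}$, since $\mathbb{P}(U_1\cdots U_r\ge t)=1-t\sum_{i=0}^{r-1}(-\log t)^i/i!$ for uniform factors and $0<t\le1$.

\section{Proofs of the main theorems.}\label{SecProofs}

Fix $x\in[0,1]^d$. The first lemma holds for arbitrary nonnegative weights.

\begin{lemma}\label{LemRatio}
Let $w\ge0$ be a bounded measurable function with $\E w(X)=1$, and let $\hat m=\sum_{i}w(X_i)Y_i\big/\sum_{i}w(X_i)$, with $0/0=0$. Then
\[
\|\hat m-m(x)\|_2\le L\,\E\bigl[w(X)\|X-x\|\bigr]+2R\sqrt{\frac{\E[w(X)^2]}{n}} .
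\]
\end{lemma}

\begin{proof}
Put $v=\E[w(X)^2]/n$ and
\[
\Delta=\hat m-m(x),\qquad D=\frac1n\sum_{i=1}^nw(X_i),\qquad T=\frac1n\sum_{i=1}^nw(X_i)\bigl(Y_i-m(x)\bigr).
\]
We have $D\Delta=T$, also when $D=0$, and therefore
\begin{equation}\label{eqIdentity}
\Delta=\E T+(T-\E T)+(1-D)\Delta .
\end{equation}
We bound the three terms in $L^2$. For the first,
\[
|\E T|=\bigl|\E\bigl[w(X)(m(X)-m(x))\bigr]\bigr|\le L\,\E\bigl[w(X)\|X-x\|\bigr].
\]
For the second, note that
\begin{equation}\label{eqTrivial}
\E\bigl[(Y_i-m(x))^2\mid X_1,\dots,X_n\bigr]=(m(X_i)-m(x))^2+\E\epsilon^2\le R^2 .
\end{equation}
Since $T$ is a mean of $n$ independent, identically distributed terms, this gives $\Var T\le R^2v$.

For the third, condition on $X_1,\dots,X_n$. Then $D$ is fixed, and $\Delta$ is either $-m(x)$ or a convex combination of the $Y_i-m(x)$ with fixed coefficients. By \eqref{eqTrivial} and the convexity of the square, $\E[\Delta^2\mid X_1,\dots,X_n]\le R^2$. As $\E D=1$, it follows that
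\[
\E\bigl[(1-D)^2\Delta^2\bigr]\le R^2\Var D\le R^2v .
\]
The lemma follows from \eqref{eqIdentity} by the triangle inequality.
\end{proof}

From now on, $c=2$ in the centered case and $c=3$ in the uniform case.

\begin{lemma}\label{LemKernel}
For both kernels and every $k\ge0$,
\[
\E K(x,X)\ge2^{-k},\qquad
\E\bigl[K(x,X)\|X-x\|\bigr]\le d\,2^{d-k}\Bigl(1-\frac1{cd}\Bigr)^k .
\]
\end{lemma}

\begin{proof}
In both cases $I_j\subseteq[x_j-\ell_j,x_j+\ell_j]$, and $I_j$ has length at least $\ell_j$; in the uniform case its length is $\min(\ell_j,x_j)+\min(\ell_j,1-x_j)\ge\min(\ell_j,1)=\ell_j$. Thus $V\le|A|\le2^dV$, where $V=\ell_1\cdots\ell_d=U_1\cdots U_k$. By \eqref{eqBox} and Fubini's theorem, $\E K(x,X)=\E|A|\ge\E V=2^{-k}$, and
\[
\E\bigl[K(x,X)\|X-x\|\bigr]=\E\int_A\|z-x\|\,dz\le2^d\sum_{j=1}^d\E[V\ell_j].
\]
Now $V\ell_j$ is a product of $k$ independent factors, the $s$-th being $U_s^2$ if $J_s=j$ and $U_s$ otherwise. Since $\E U_s=\frac12$, while $\E U_s^2$ is $\frac14$ in the centered case and $\frac13$ in the uniform case,
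\[
\E[V\ell_j]=\Bigl(\frac{d-1}{2d}+\frac{\E U_s^2}{d}\Bigr)^k=2^{-k}\Bigl(1-\frac1{cd}\Bigr)^k .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorems \ref{ThmCen} and \ref{ThmUn}]
Take $w(z)=K(x,z)/\E K(x,X)$, so that $\hat m=\tilde m_{\infty,n}(x)$. By Lemma \ref{LemKernel} we have $w(z)\le2^kK(x,z)\le2^k$, and hence $\E[w(X)^2]\le2^k\,\E w(X)=2^k$. The two lemmas now give, for all $n$, $k$ and $x$,
\begin{equation}\label{eqMain}
\|\tilde m_{\infty,n}(x)-m(x)\|_2\le d\,2^dL\Bigl(1-\frac1{cd}\Bigr)^k+2R\sqrt{\frac{2^k}{n}} .
\end{equation}
Under \eqref{eqDepth}, both $\bigl(1-\frac1{cd}\bigr)^{2k}=2^{-\beta k}$ and $2^k/n$ are $\mathcal{O}\bigl(n^{-\beta/(1+\beta)}\bigr)$. This is the first inequality in each theorem. For the second, $-\log(1-t)>t$ on $(0,1)$ gives $1/\beta<\frac c2\,d\log2$, so that
\[
\frac{\beta}{1+\beta}>\frac1{1+\frac c2\,d\log2}.\qedhere
\]
\end{proof}

Finally, the depth used by Iakovidis and Arcozzi for either algorithm \cite[Sections 3 and 4]{IA} is, in our notation,
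\[
k=\left\lceil\frac{(1-\delta_n)\log_2n-\delta_n\log_2\log n}{1+\beta-\delta_n}\right\rceil,\qquad\delta_n=\frac1{\log n}.
\]
The numerator is $\log_2n+\mathcal{O}(1)$ and the denominator is $1+\beta+\mathcal{O}(1/\log n)$. So this depth satisfies \eqref{eqDepth}, as claimed in the introduction.

\section{The second moment of the centered kernel.}\label{SecKernel}

The estimate $\E[w(X)^2]\le2^k$ used above ignores the reduction of variance that comes from averaging trees. Klusowski \cite[proof of Theorem 2]{Kl} quantified it as follows. If $N$ and $N'$ are independent multinomial vectors with $k\ge1$ trials and $d$ equally likely outcomes, then
\begin{equation}\label{eqKl}
\E\,2^{-\frac12\sum_j|N_j-N_j'|}\le C_d\,k^{-\frac{d-1}2},
\end{equation}
where $C_d$ depends only on $d$. This can be inserted directly into Lemma \ref{LemRatio}.

\begin{corollary}\label{CorLog}
In the model of Theorem \ref{ThmCen} there is a constant $C$, depending only on $d$, $L$ and $R$, such that for all $n,k\ge1$ and all $x\in[0,1]^d$,
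\[
\E\bigl(\tilde m^{Cen}_{\infty,n}(x)-m(x)\bigr)^2\le C\Bigl(1-\frac1{2d}\Bigr)^{2k}+C\,\frac{2^k}{n\,k^{(d-1)/2}} .
\]
\end{corollary}

\begin{proof}
Here $|A|=2^{-k}$, so $w=2^kK(x,\cdot)$. Let $A'$ be an independent copy of $A$, with counts $N_j'$. The dyadic intervals containing $x_j$ are nested, and $\sum_jN_j=\sum_jN'_j=k$. Hence
\[
\E[w(X)^2]=4^k\,\E|A\cap A'|=4^k\,\E\,2^{-\sum_j\max(N_j,N_j')}=2^k\,\E\,2^{-\frac12\sum_j|N_j-N_j'|}.
\]
Apply \eqref{eqKl} and Lemma \ref{LemRatio}, bounding the bias as in \eqref{eqMain}.
\end{proof}

Two choices of the depth are of interest.
\begin{itemize}
\item If $2^k\asymp\bigl(n(\log n)^{(d-1)/2}\bigr)^{1/(1+\beta)}$, with $\beta$ as in Theorem \ref{ThmCen}, the bound is of order $\bigl(n(\log n)^{(d-1)/2}\bigr)^{-\beta/(1+\beta)}$. This is the rate proved in \cite{Kl} for the centered forest itself.
\item If $k=\lfloor\log_2n\rfloor$ and $d\ge2$, the bound is of order $(\log n)^{-(d-1)/2}$. In this interpolation regime, consistency was proved for $d>5$ by Arnould, Boyer and Scornet \cite{ABS}, and the same rate with additional powers of $\log\log n$ by Iakovidis and Arcozzi \cite{IA2}.
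\end{itemize}

\end{document}
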